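# A Simple Convergence Proof for Smoothed Tensor Trace Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper we give a short, self-contained proof of the main theorem of Liu, Musialski, Wonka, and Ye on tensor trace norm minimization. The theorem states that their accelerated method, run on a smoothed objective, solves the original nonsmooth problem with error $O(K^{-1})$ after $K$ iterations, even on an unbounded domain. The usual proof of such a result has two separate parts: a regularity theorem for the smoothed function, and an induction over the iterations. We show that the first part can be removed. The induction already uses the fact that a quadratic grows quadratically away from its constrained minimizer. Applied to the dual variable, this fact gives the required regularity in three lines. The proof needs no theorem on differentiating a maximum, no Lipschitz estimate for the smoothed gradient, and no conjugate or proximal calculus. The algorithm, the line search, and the constants are those of the original theorem. The proof also covers the FaLRTC algorithm, under a restriction on its initial step parameter that cannot simply be omitted.

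**Index Terms**—Tensor completion, trace norm, smoothing, accelerated gradient method.

## 1 Introduction

Missing entries of images and videos can often be estimated by asking that all unfoldings of the data tensor have low rank. Liu *et al.* [5] made this a convex problem by minimizing a weighted sum of the trace norms of the unfoldings. These terms are nonsmooth and share their variables. Following Nesterov [7], Liu *et al.* smooth each term and apply an accelerated gradient method with a line search. Their main theorem [5, Theorem 1] bounds the error in the original objective using the distance from the starting point to a solution. The size of the domain does not enter. This matters because the domain in tensor completion is an affine space.

The induction behind accelerated methods is by now very short [9], [12]. For a smoothed problem, however, it is preceded by a second argument. One shows that the smoothed function is differentiable, proves that its gradient is Lipschitz continuous, and integrates the gradient to obtain a quadratic upper bound. Short accounts usually import this argument by citation.

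In this paper we make two contributions: 1) We prove the theorem of [5] from one elementary inequality, used once for the smoothing and once for the iteration. No result of [5] and no smoothing or acceleration theorem is assumed. 2) We carry the proof over to FaLRTC, the version of the method used for completion, and show that its initial step parameter must be restricted.

The individual ingredients are classical and are credited in Section 2. The simplification is that fewer of them are needed.

### 1.1 Notation

Lower case letters such as $x,y,z,w$ denote tensors in $\mathbb{R}^{I_1\times\cdots\times I_n}$, with the entrywise inner product $\langle\cdot,\cdot\rangle$ and the Frobenius norm $\|\cdot\|_F$. The unfolding $x_{(i)}$ arranges the entries of $x$ as a matrix with $I_i$ rows, so it preserves inner products. For a matrix $X$, $\|X\|$ is the spectral norm and $\|X\|_*$ is the trace norm. The tensor $x_\Omega$ agrees with $x$ on the index set $\Omega$ and is zero on the complement $\bar\Omega$. Superscripts such as $k$ and $K$ are iteration indices.

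### 1.2 Organization

Section 2 discusses earlier work and Section 3 formulates the problem. Section 4 states the lemmas, the algorithm, and the theorem. Section 5 compares the proof with the existing ones, and Section 6 concludes. Appendix A contains the entire proof of the theorem in one place, and Appendix B treats FaLRTC.

## 2 Related Work

Nesterov [7] introduced the smoothing scheme, together with an accelerated method that accumulates tangent planes. His bound for the nonsmooth problem assumes a bounded domain. Beck and Teboulle [2] showed that any fast first-order method can be combined with a suitable smoothing. Orabona *et al.* [10, Corollary 3.2] obtained a bound of the same form as the one studied here, on unbounded domains, for a different algorithm without line search. Baes and Bürgisser [1] studied local Lipschitz estimates, and Tran-Dinh [11] studied varying smoothing parameters. The last three papers each import a regularity theorem for the smoothed function; see [10, Lemma 2.1], [1, Theorem 2.3], and [11, Lemma 1].

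Our induction is Nesterov's estimate sequence argument [7], in the compact form found in Tseng [12] and Nesterov [9]. The estimate of the weights by differences of square roots is also Nesterov's [8]. Diakonikolas and Orecchia [4] explain such invariants as approximate duality gaps.

Devolder *et al.* [3] made explicit that a first-order analysis needs only a lower plane and an upper paraboloid for the objective. Our bound of this kind is an instance of the duality between strong convexity and smoothness, which goes back to Moreau [6]; see Zălinescu [13]. The idea of dualizing a growth inequality belongs to that theory. We use it in an elementary form, with the same growth inequality that drives the induction.

## 3 The Formulation of the Problem

This section presents the nonsmooth problem and its smooth version.

### 3.1 Tensor Trace Norm Minimization

We consider the problem of [5, Eq. (19)]:

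$$\min_{x\in Q}:\quad f(x):=f_0(x)+\sum_{i=1}^n\alpha_i\|x_{(i)}\|_*. \tag{1}$$

Here $Q$ is closed and convex, and may be unbounded. The function $f_0$ is convex and differentiable, and $\bar L\ge0$ is a Lipschitz constant of $\nabla f_0$. The weights $\alpha_i$ are nonnegative and sum to one. A mode with $\alpha_i=0$ contributes nothing to the algorithm or to the bound, so we discard such modes and assume $\alpha_i>0$.

### 3.2 The Smooth Version

Let $C_i=\{y:\|y_{(i)}\|\le1\}$, a compact convex set. Then

$$\|x_{(i)}\|_*=\max_{y\in C_i}\langle x,y\rangle. \tag{2}$$

Indeed, if $X=\sum_j\sigma_ju_jv_j^\top$ is a singular value decomposition and $\|Y\|\le1$, then $\langle X,Y\rangle=\sum_j\sigma_ju_j^\top Yv_j\le\sum_j\sigma_j$, with equality for $Y=\sum_ju_jv_j^\top$.

For parameters $\mu_i>0$, the smoothed objective of [5, Eq. (24)] is

$$f_\mu(x):=f_0(x)+\sum_{i=1}^n\max_{y\in C_i}\phi_i(x,y),\qquad \phi_i(x,y):=\alpha_i\langle x,y\rangle-\frac{\mu_i}{2}\|y\|_F^2. \tag{3}$$

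Two constants will measure its curvature and its distance from $f$:

$$\Lambda:=\bar L+\sum_i\frac{\alpha_i^2}{\mu_i},\qquad \varepsilon:=\frac12\sum_i\mu_iI_i. \tag{4}$$

## 4 A Simple Convergence Analysis

Section 4.1 states the basic inequality. Section 4.2 applies it to the smoothing and Section 4.3 to the algorithm. Section 4.4 turns to tensor completion.

### 4.1 The Basic Inequality

**Lemma 1.** *Let $q$ be the sum of $\frac\lambda2\|\cdot\|_F^2$ and an affine function, where $\lambda>0$. If $z$ minimizes $q$ over a convex set $C$, then*

$$q(u)\ge q(z)+\frac\lambda2\|u-z\|_F^2\qquad\text{for all }u\in C. \tag{5}$$

Two functions in our problem have this form. One is $-\phi_i(w,\cdot)$ on $C_i$. The other is the function $h^k$ that the algorithm minimizes on $Q$.

### 4.2 The Smoothing Step

Each smoothed term in Eq. (3) is a maximum of planes $\phi_i(\cdot,y)$. Take the plane that is highest at a point $w$. By Lemma 1, any other plane lies below it at $w$ by an amount quadratic in the difference of their slopes. At another point $x$, that plane gains an amount only linear in this difference. Completing the square shows that all the planes stay under one paraboloid, which gives Eq. (6) below.

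**Lemma 2.** *The function $f_\mu$ is differentiable. Let $\ell_w(x):=f_\mu(w)+\langle\nabla f_\mu(w),x-w\rangle$. For all $w,x\in Q$,*

$$\ell_w(x)\le f_\mu(x)\le\ell_w(x)+\frac\Lambda2\|x-w\|_F^2, \tag{6}$$

$$f_\mu(x)\le f(x)\le f_\mu(x)+\varepsilon. \tag{7}$$

### 4.3 The Algorithm and the Main Theorem

**Algorithm 1** is Algorithm 2 of [5]. We write $a$ for the ratio $\theta^{k+1}/L^k$ used there.

---

**Algorithm 1** The accelerated method of Liu *et al.*

**Input:** $c\in(0,1)$, $x^0\in Q$, $K\ge1$, $L^0>0$, and the $\mu_i$. **Output:** $x^K$.

Set $z^0=x^0$, $B^0=0$, and $h^0(x)=\frac12\|x-x^0\|_F^2$. For $k=0,\dots,K-1$:

1. For a trial value $L>0$, define $a>0$, $w$, $p$, and $x'$ by
$$La^2=B^k+a,\qquad w=\frac{B^kx^k+az^k}{B^k+a}, \tag{8}$$
$$p(x)=\ell_w(x)+\frac L2\|x-w\|_F^2,\qquad x'=\arg\min_{x\in Q}p(x).$$
2. Let $L^{k+1}$ be the smallest $L\in\{c^jL^k:j\in\mathbb Z\}$ that passes the test
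$$f_\mu(x')\le p(x'), \tag{9}$$
and keep the corresponding $a$, $w$, $p$, and $x'$.
3. Let $x^{k+1}$ be a point of $\{x',x^k,z^k\}$ with the least value of $f_\mu$.
4. Set $B^{k+1}=B^k+a$, $\ h^{k+1}=h^k+a\ell_w$, and $z^{k+1}=\arg\min_{x\in Q}h^{k+1}(x)$.

---

Two points of reading should be recorded. First, the test in [5, Eq. (31)] is printed with $p(x^{k+1})$, before $x^{k+1}$ is defined. We read it as $p(x')$, in agreement with line 9 of Algorithm 3 there. Second, arbitrarily small values of $L$ may pass, so that no smallest one exists. In that case any passing value $L\le\Lambda/c$ may be taken.

**Theorem 1** (Liu *et al.* [5, Theorem 1])**.** *Let $D>0$ satisfy $D\ge\|x^*-x^0\|_F$ for some optimal solution $x^*$ of problem (1), and set*

$$\mu_i=\frac{2\alpha_iD}{K\sqrt{cI_i}}. \tag{10}$$

*Then the output of **Algorithm 1** satisfies*

$$f(x^K)-f(x^*)\le\frac{2\bar L}{c}\left(\frac DK\right)^2+\frac{2D}{K}\sum_i\alpha_i\sqrt{\frac{I_i}{c}}. \tag{11}$$

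Along the way, the proof gives the $O(K^{-2})$ rate for the smooth problem. For arbitrary $\mu_i>0$ and every $x\in Q$,

$$f_\mu(x^K)-f_\mu(x)\le\frac{2\Lambda\|x-x^0\|_F^2}{cK^2}. \tag{12}$$

Since $x$ is arbitrary, we may take $x=x^*$. For this reason neither a bound on $Q$ nor a minimizer of $f_\mu$ is needed.

### 4.4 Application to FaLRTC

In tensor completion, $f_0=0$ and $Q=\{x:x_\Omega=\mathcal T_\Omega\}$ for a data tensor $\mathcal T$. Put $g=(\nabla f_\mu(w))_{\bar\Omega}$. On $Q$ we have $\ell_w(x)=f_\mu(w)+\langle g,x-w\rangle$, so the minimizations are explicit:

$$x'=w-\frac gL,\qquad p(x')=f_\mu(w)-\frac{\|g\|_F^2}{2L},\qquad z^{k+1}=z^k-ag. \tag{13}$$

FaLRTC [5, Algorithm 3 and Eq. (37)] uses these formulas with a one-sided search. It tries $L=L^k,L^k/c,\dots$ until $x^k$ or, failing that, $x'$ has $f_\mu$-value at most $p(x')$. That point becomes $x^{k+1}$.

**Corollary 1.** *Fix the $\mu_i$ as in Theorem 1. If $L^0\le\Lambda/c$, then FaLRTC satisfies Eq. (11) with $\bar L=0$. If $L^0$ is unrestricted, Eq. (11) can fail for FaLRTC.*

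The restriction is not stated in [5]. It does not concern Theorem 1, where the search can also decrease $L$.

## 5 Comparison with Existing Proofs

Liu *et al.* defer their proof to supplemental material, which we have not seen. We compare instead with the shortest route to Theorem 1 that we know in the literature. It combines the smoothing theorem [7, Theorem 1], the induction of [9], [12], and a comparison with $x^*$ as in [2]. Table 1 lists its steps with the citations expanded.

TABLE 1: The steps needed for Theorem 1.

| Step | Existing route | This paper |
|---|---|---|
| Differentiability of the smoothed terms | Uniqueness of the maximizer and a theorem of Danskin type | Read off from Eq. (14) |
| Lipschitz continuity of their gradients | Two optimality conditions and the Cauchy–Schwarz inequality | Not needed |
| Their quadratic upper bound | Integration of the gradient | Eq. (14), from Lemma 1 |
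| Induction over the iterations | Quadratic growth of $h^k$ | The same, from Lemma 1 |
| Line search, weights, smoothing error | Elementary estimates | The same |

The three consecutive arguments at the top are replaced by one computation, whose only tool was already required in the fourth row. The last two rows are inherited, and we claim no improvement in them.

The alternative route through Moreau envelopes [10] also uses quadratic growth [10, Lemma 3.5]. In addition it needs the regularity theorem for envelopes, and conjugate calculus to identify the envelope with a maximum as in Eq. (3) [10, Lemmas 2.1 and 2.4]. Neither is needed here.

## 6 Conclusion

We have proved the convergence theorem of Liu *et al.*, with its original constants, by applying one inequality for quadratics on the dual side and on the primal side. The argument extends to FaLRTC when the initial value $L^0$ is not too large. As in the original theorem, the smoothing parameters are fixed during the run. The schedule of decreasing parameters used in the experiments of [5] is outside this analysis.

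## Appendix A: The Complete Proof of Theorem 1

**Proof of Lemma 1.** For some real $s$ and all $t$,

$$q(z+t(u-z))=q(z)+ts+\frac{\lambda t^2}{2}\|u-z\|_F^2.$$

On $[0,1]$ this is smallest at $t=0$, so $s\ge0$. Now put $t=1$. ∎

**Proof of Lemma 2.** Let $v_i$ maximize $\phi_i(w,\cdot)$ over $C_i$. For every tensor $x$ and every $y\in C_i$, Lemma 1 and completing the square give

$$\begin{aligned}
\phi_i(x,y)-\phi_i(x,v_i)&=\phi_i(w,y)-\phi_i(w,v_i)+\alpha_i\langle x-w,y-v_i\rangle\\
&\le-\frac{\mu_i}{2}\|y-v_i\|_F^2+\alpha_i\langle x-w,y-v_i\rangle\\
&\le\frac{\alpha_i^2}{2\mu_i}\|x-w\|_F^2.
\end{aligned} \tag{14}$$

Thus $\max_{y\in C_i}\phi_i(x,y)$ exceeds the affine function $\phi_i(x,v_i)$ by an amount between $0$ and $\frac{\alpha_i^2}{2\mu_i}\|x-w\|_F^2$. By the definition of the derivative, the maximum is differentiable at $w$, and this affine function is its tangent plane.

For $f_0$, with $d=x-w$, the excess over the tangent plane is $\int_0^1\langle\nabla f_0(w+td)-\nabla f_0(w),d\rangle\,dt$. It is nonnegative by convexity and at most $\frac{\bar L}{2}\|d\|_F^2$. Adding the $n+1$ bounds proves Eq. (6).

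If $y\in C_i$, each of the $I_i$ rows of $y_{(i)}$ has length at most one. Hence $0\le\|y\|_F^2\le I_i$, and Eq. (7) follows from Eqs. (2) and (3). ∎

**Proof of Theorem 1.** All iterates lie in $Q$. We show by induction that

$$B^kf_\mu(x^k)\le h^k(z^k). \tag{15}$$

Both sides vanish for $k=0$. Assume Eq. (15) for $k$, and let

$$u=\frac{B^kx^k+az^{k+1}}{B^{k+1}}\in Q,\qquad\text{so that}\qquad u-w=\frac{a}{B^{k+1}}(z^{k+1}-z^k).$$

The algorithm ensures $f_\mu(x^{k+1})\le p(x')\le p(u)$ and $L^{k+1}a^2=B^{k+1}$. Therefore

$$\begin{aligned}
B^{k+1}f_\mu(x^{k+1})\le B^{k+1}p(u)&=B^k\ell_w(x^k)+\tfrac12\|z^{k+1}-z^k\|_F^2+a\ell_w(z^{k+1})\\
&\le h^k(z^k)+\tfrac12\|z^{k+1}-z^k\|_F^2+a\ell_w(z^{k+1})\\
&\le h^k(z^{k+1})+a\ell_w(z^{k+1})=h^{k+1}(z^{k+1}).
\end{aligned}$$

The second line uses $\ell_w\le f_\mu$ and Eq. (15), and the third uses Lemma 1. This completes the induction.

By Eq. (6), every $L\ge\Lambda$ passes the test (9). The search grid meets $[\Lambda,\Lambda/c)$, so $L^{k+1}\le\Lambda/c$. Hence

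$$\sqrt{B^{k+1}}-\sqrt{B^k}\ge\frac{a}{2\sqrt{B^{k+1}}}=\frac{1}{2\sqrt{L^{k+1}}}\ge\frac12\sqrt{\frac c\Lambda},$$

and summing gives $B^K\ge cK^2/(4\Lambda)$.

The planes in $h^K$ lie below $f_\mu$ and have total weight $B^K$. So for every $x\in Q$,

$$B^Kf_\mu(x^K)\le h^K(z^K)\le h^K(x)\le\tfrac12\|x-x^0\|_F^2+B^Kf_\mu(x).$$

Dividing by $B^K$ proves Eq. (12). Taking $x=x^*$ and using Eq. (7), we obtain

$$f(x^K)-f(x^*)\le\frac{2\Lambda D^2}{cK^2}+\varepsilon=\frac{2\bar LD^2}{cK^2}+\sum_i\left(\frac{2\alpha_i^2D^2}{cK^2\mu_i}+\frac{\mu_iI_i}{2}\right).$$

With $\mu_i$ from Eq. (10), both terms in the parentheses equal $\frac{\alpha_iD}{K}\sqrt{I_i/c}$. This is Eq. (11). ∎

## Appendix B: The Proof of Corollary 1

*The gradient.* We first check that FaLRTC computes the gradient $\nabla f_\mu(w)=\sum_i\alpha_iv_i$ found in the proof of Lemma 2. Maximizing $\phi_i(w,\cdot)$ amounts to minimizing $\|A-Y\|_F$ over $\|Y\|\le1$, where $A=\alpha_iw_{(i)}/\mu_i$. Let $V$ be obtained from $A$ by truncating its singular values at one, and let $M=A-V$. Then $\langle M,V\rangle=\|M\|_*\ge\langle M,Y\rangle$, so

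$$\|A-Y\|_F^2=\|M\|_F^2+2\langle M,V-Y\rangle+\|V-Y\|_F^2\ge\|A-V\|_F^2+\|V-Y\|_F^2.$$

Thus the mode-$i$ unfolding of $v_i$ is $V$, which is the formula used in [5].

*The bound.* Appendix A uses Steps 2 and 3 of Algorithm 1 only through three facts:

$$x^{k+1}\in Q,\qquad f_\mu(x^{k+1})\le p(x'),\qquad L^{k+1}\le\Lambda/c.$$

FaLRTC satisfies the first two by construction. It replaces $L$ by $L/c$ only after a failed trial, and a failure implies $L<\Lambda$ by Eq. (6). The third fact therefore follows by induction from $L^0\le\Lambda/c$, and Eq. (11) holds. Since $B^k$ increases, the bound also holds for later iterates. This covers the extra pass in the loop printed in [5].

*Failure for large $L^0$.* Take any completion problem and any feasible $x^0$ that is not optimal. Fix $D$, and choose $K$ so large that the right side of Eq. (11) is less than $f(x^0)-f(x^*)$. This fixes the $\mu_i$ and $\Lambda$.

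For $L^0\ge\Lambda$, every first trial passes, so $L^k=L^0$ for all $k$. Eq. (8) becomes $(L^0a)^2=L^0B^k+L^0a$. By induction, $L^0B^k$ depends only on $k$.

We have $\|g\|_F\le G:=\sum_i\alpha_i\sqrt{I_i}$ and $1/L^0\le a$, and $w$ lies on the segment between $x^k$ and $z^k$. By Eq. (13), one iteration therefore increases $\max\{\|x^k-x^0\|_F,\|z^k-x^0\|_F\}$ by at most $aG$. Hence, for each fixed $k$,

$$\|x^k-x^0\|_F\le GB^k\to0\qquad\text{as }L^0\to\infty.$$

Since $f$ is continuous, the output violates Eq. (11) for all sufficiently large $L^0$. ∎
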